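# Data-Driven Feedback Linearization without a Minimum-Phase Assumption: Closing Periodic Orbits in Controllable and Observable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven feedback linearization is usually justified by assuming that the zero-dynamics has an attracting equilibrium or limit cycle. This article replaces that stability assumption by controllability and observability rank conditions. The plant is smooth, single-input single-output, and unknown except for its relative degree. It is controlled from exact output samples through a zero-order hold. Suppose that the exact linearizing law would produce a bounded trajectory, and that the rank conditions hold on its limit set. We construct a model-free controller which, for suitable parameters and small sampling time $T$, keeps the state bounded and reproduces the ideal response of the controllable states to any prescribed accuracy for all time. Boundedness of the ideal trajectory is also necessary. If the limit set is hyperbolic, the state settles within $O(T)$ of a periodic orbit of the zero-dynamics. In particular, an unknown unstable hyperbolic orbit satisfying the rank conditions is practically stabilized from a neighborhood independent of $T$. An example shows that this neighborhood may have to be exponentially small in the period, for any deterministic model-free design.

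## I. INTRODUCTION

Feedback linearization imposes a chosen linear response on the output of a nonlinear plant. It needs a model, and it leaves the internal states uncontrolled. For linear plants, a model can be replaced by exciting data [3] or by adaptation [4], wherever the zeros lie. For nonlinear plants, Fraile, Marchi and Tabuada [2] showed that fast sampling can replace the model under full-state linearization, and noted an extension to well-behaved zero-dynamics. Shenoy, Saradagi, Pasumarthy and Chellaboina [1] treated zero-dynamics with a stable limit cycle. They obtained practical stability, assuming a constant input gain and bounded internal states. Recent model-free and robust designs also assume bounded or input-to-state stable internal dynamics [5], [6].

This assumption excludes important cases. The zero-dynamics of an underactuated mechanism is often conservative [7], and a desired periodic motion may be unstable. Sampling errors can then accumulate without bound, even if the model is known (see Section VIII). Established non-minimum-phase designs use prior knowledge, such as a stabilizer for an auxiliary system [8] or the unstable part of a linear model [9].

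We ask whether data-driven feedback linearization can succeed whenever exact feedback linearization does. Under two rank conditions the answer is yes, and periodic orbits provide the means. A bounded motion must nearly repeat itself, so the controller can close it into a loop and use each lap as a preview of the next. The linear model needed to stabilize the loop is contained in the higher-order terms of the sampled output, which [1] treats as disturbances.

For smooth plants with known relative degree and exact output samples, the contributions are as follows.

1. We give an estimator that recovers all iterated Lie derivatives of the output up to a prescribed order, with error $O(T)$, from a fixed number of samples. The input gain may depend on the state, and its sign need not be known.
2. Under the rank conditions, we prove that the ideal response can be reproduced to arbitrary accuracy for all time, inside a fixed compact set, if and only if the ideal trajectory is bounded. The zero-dynamics may be neutral, unstable or chaotic.
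3. If the limit set is also hyperbolic, the same controller finds a periodic orbit of the zero-dynamics and holds it with error $O(T)$.

The closest work on unknown unstable orbits is the control of chaos [10], [11], the adaptive control of recurrent trajectories through linearized Poincaré maps [12], and control-based continuation [13]. Using recurrence, small controls and Newton corrections is an idea from that literature. Those methods rely on repeated visits to fit a return map, on a given target, or on gains known to stabilize. Here the set may be repelling, and the loop must be secured after one pass. To our knowledge, no earlier result gives an infinite-horizon guarantee in this nonparametric output-feedback setting.

The estimator builds on Chen–Fliess series [14], [16] and universal inputs [15]. Short probes were used to learn local dynamics from state measurements in [17]. Reusing recorded laps is an idea of learning control [18], and the refinement of closed pseudo-orbits comes from shadowing theory [19].

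## II. NOTATIONS

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $B(a,s)$ is a closed ball. The Lie derivative along $X$ is $L_X$, and $\mathrm{ad}_XY=DY\,X-DX\,Y$. Indices in $\mathbb Z_p$ are read modulo $p$.

Constants denoted by $C$ or implied by $O(\cdot)$ may change between lines. They may depend on the plant, the feedback gain, the estimator and the compact sets involved. They never depend on $T$, on the tolerances $\delta$ and $s$, or on the length or level of a loop.

The pseudo-inverse of $M$ is $M^\dagger$. We write $M^\#$ for the pseudo-inverse taken after discarding all singular values below $\sqrt T$. If $M$ ranges over a compact set of matrices of rank $n$, then for small $T$

$$\hat M=M+O(T)\quad\Longrightarrow\quad \hat M^\#=M^\dagger+O(T).\tag{1}$$

Indeed, the truncation retains exactly $n$ singular values and changes $\hat M$ by $O(T)$, and pseudo-inversion is smooth at fixed rank.

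## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Persistency of Excitation

Let $\mathcal A_Q$ be the algebra of real polynomials in two noncommuting letters $e_0,e_1$, with all monomials of degree above $Q$ set to zero. Its monomials are indexed by binary words $w$ of length $|w|\le Q$. For an input sequence $\nu_1,\dots,\nu_l$, put

$$S_0=1,\qquad S_j=\exp(e_0+\nu_1e_1)\cdots\exp(e_0+\nu_je_1).$$

Let $S_{j,w}$ be the coefficient of $w$ in $S_j$. We call the sequence *persistently exciting of order $Q$* if the matrix $S=(S_{j,w})$ has full column rank.

**Lemma 1.** For every $Q\ge1$ there is a persistently exciting sequence of order $Q$ with values in $\{0,1\}$.

*Proof.* Let $\mathcal G$ be the monoid generated by $\exp(e_0)$ and $\exp(e_0+e_1)$. Its linear span is a subalgebra. The logarithm series terminates in $\mathcal A_Q$, so this subalgebra contains $e_0$ and $e_1$ and equals $\mathcal A_Q$. Since $S_j$ is invertible, $S_j\mathcal G$ also spans $\mathcal A_Q$. Hence, if $S_0,\dots,S_j$ span a proper subspace, some continuation of the sequence increases its dimension. Finitely many continuations suffice. ∎

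### B. Feedback Linearization

Consider the normal form

$$\begin{aligned}\dot\eta&=f_0(\eta,\xi),\qquad \dot\xi_i=\xi_{i+1}\quad(i<\rho),\\ \dot\xi_\rho&=\alpha(\eta,\xi)+\beta(\eta,\xi)u,\qquad y=\xi_1.\end{aligned}\tag{2}$$

We abbreviate it as $\dot x=f(x)+g(x)u$, $y=h(x)$, with $x=(\eta,\xi)\in\mathbb R^n$. Choose $K$ so that $A_K=A_c+B_cK$ is Hurwitz, where $(A_c,B_c)$ is the chain of $\rho$ integrators. The exact linearizing law and the *ideal closed loop* are

$$u^\star=\frac{K\xi-\alpha}{\beta},\qquad \dot x=F(x):=f(x)+g(x)u^\star(x).\tag{3}$$

Let $\varphi_t$ be the flow of $F$. Along it, $\xi(t)=e^{A_Kt}\xi(0)$. Its restriction to $\{\xi=0\}$ is the zero-dynamics.

With $X_0=f$ and $X_1=g$, define for each word $w=i_1\cdots i_j$

$$c_w=L_{X_{i_1}}\cdots L_{X_{i_j}}h,\qquad c_\emptyset=h.$$

Thus $\xi_i=c_{0^{i-1}}$, $\alpha=c_{0^\rho}$ and $\beta=c_{10^{\rho-1}}$, where $0^j$ is a string of $j$ zeros.

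### C. Closing of Pseudo-Orbits

We call a compact invariant set of the zero-dynamics *hyperbolic* in either of two cases. It may be a hyperbolic equilibrium, which we count as a periodic orbit. Or it may contain no equilibrium and carry a continuous invariant splitting $E^s\oplus\mathbb RF\oplus E^u$ of the $\eta$-space, with uniform exponential contraction on $E^s$ and expansion on $E^u$. A periodic orbit with no nontrivial Floquet multiplier on the unit circle is an example.

We use the classical Anosov closing lemma in its Lipschitz form; see [19], [20].

**Lemma 2.** Let $\Lambda$ be hyperbolic. There are $L,\varepsilon_0>0$, independent of $p$, with the following property. Suppose that $a_i\in\{\xi=0\}$, $i\in\mathbb Z_p$, lie within $\varepsilon_0$ of $\Lambda$, that $\tau_i\in[1/2,2]$, and that $|\varphi_{\tau_i}(a_i)-a_{i+1}|\le\varepsilon\le\varepsilon_0$. Then there are $a_i^*\in\{\xi=0\}$ and $\tau_i^*$ such that

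$$\varphi_{\tau_i^*}(a_i^*)=a_{i+1}^*,\qquad |a_i^*-a_i|+|\tau_i^*-\tau_i|\le L\varepsilon .$$

We recall why the constants are uniform. One seeks $a_i^*-a_i$ in $E^s\oplus E^u$ at a nearest point of $\Lambda$. The derivative of the cyclic equations is then block diagonal, up to an error that vanishes with $\varepsilon_0$. In an adapted norm, the stable and unstable blocks are inverted by geometric series. The times solve for the flow direction, if there is one. The inverse is therefore bounded in the maximum norm independently of $p$, and the inverse function theorem applies.

### D. Problem Formulation and Assumptions

The controller knows $\rho$ and $K$, measures $y$ at multiples of $T$, and holds $u$ constant between samples. It does not know $n$, $f_0$, $\alpha$ or $\beta$. It must keep $x$ bounded and $\xi(t)$ close to $e^{A_Kt}\xi(0)$ for all $t\ge0$.

**A1.** The functions $f_0,\alpha,\beta$ are $C^\infty$, and $\beta$ vanishes nowhere.

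**A2.** $\Omega$ is a nonempty compact set that is forward invariant for the ideal closed loop.

For example, $\Omega$ may be a repelling periodic orbit or the closure of one bounded trajectory. The sets $\varphi_t(\Omega)$ decrease to

$$\Lambda=\bigcap_{t\ge0}\varphi_t(\Omega),$$

which is a compact invariant set of the zero-dynamics.

**A3.** The following rank conditions hold on $\Lambda$.

- (a) The vectors $\mathrm{ad}_F^jg$, $j\ge0$, span $\mathbb R^n$ at each point.
- (b) The differentials of the functions $c_w$ have rank $n$ at each point, and these functions separate the points of $\Lambda$.

Part (a) is the controllability test of [21] for the linearization along the zero-dynamics. Part (b) is the observability rank condition of [22], together with injectivity.

For $N\ge\rho$, define

$$z=(c_w)_{|w|\le N},\qquad Z=Dz .$$

Let $\mathcal X$ be the matrix whose columns are $f$, $g$ and their iterated Lie brackets of length at most $N$.

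**Lemma 3.** Under A1–A3 there is $N_0\ge\rho$ such that, for $N\ge N_0$, the set $\Lambda$ has a compact neighborhood $\mathcal U$ on which A3(a) holds, $Z$ and $\mathcal X$ have rank $n$, and

$$|x-x'|\le C|z(x)-z(x')|.\tag{4}$$

*Proof.* Each $\mathrm{ad}_F^jg$ is a combination, with smooth coefficients, of $f$, $g$ and their brackets. The rank statements thus follow from openness of full rank and compactness of $\Lambda$. Full rank of $Z$ gives (4) for points near $\Lambda$ with $|x-x'|<r$, for some $r>0$. The pairs in $\Lambda\times\Lambda$ with $|x-x'|\ge r$ form a compact set, so finitely many $c_w$ separate them. This separation persists on a small neighborhood. ∎

Fix such an $N$. Since $\Lambda$ is invariant, it has a compact neighborhood $\mathcal N$ with $\varphi_t(\mathcal N)\subset\operatorname{int}\mathcal U$ for $0\le t\le2$.

## IV. SAMPLED-DATA EQUIVALENT OF THE INPUT–OUTPUT MAP

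Set $Q=2N+1$ and fix a sequence $\nu_1,\dots,\nu_l$ from Lemma 1. Apply it from a state $x$, one value per sampling interval. The output $y_j$ after $j$ intervals is $h$ composed with $j$ flows, each of duration $T$. It is therefore smooth in $(x,T)$, for $x$ in a bounded set and $|T|$ small. Its Taylor series in $T$ is

$$e^{T(L_f+\nu_1L_g)}\cdots e^{T(L_f+\nu_jL_g)}h\,(x).$$

Taylor's theorem gives

$$y_j=\sum_{|w|\le Q}S_{j,w}\,T^{|w|}c_w(x)+T^{Q+1}R_j(x,T),\tag{5}$$

with $R_j$ smooth. The matrix $S$ is known and does not depend on the plant.

## V. DATA-DRIVEN ESTIMATOR DESIGN

With $Y=(y_0,\dots,y_l)^\top$, define

$$\hat c_w=T^{-|w|}(S^\dagger Y)_w,\qquad |w|\le Q.\tag{6}$$

The quantities $u^\star$ and $z$ are known functions of $c=(c_w)_{|w|\le Q}$. So are the entries

$$(ZF)_w=c_{0w}+u^\star c_{1w},\qquad (Zg)_w=c_{1w}.$$

For a constant $v$, the same is true of the matrices

$$\Theta=Z\mathcal X,\qquad \Theta_v'=D[Z(F+gv)]\,\mathcal X .$$

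To see this, note that differentiation along a column of $\mathcal X$ is a known linear combination of products of at most $N$ operators $L_f,L_g$. It is applied to rational functions of the $c_w$ with $|w|\le N+1$. Only words of length at most $Q$ occur, and all denominators are powers of $\beta$.

A hat denotes substitution of $\hat c$ for $c$ in these formulas. We write $\hat F$ and $\hat G$ for the estimates of $ZF$ and $Zg$, and set

$$\hat\Pi=\hat\Theta\hat\Theta^\#,\qquad \hat A=\hat\Theta'_v\hat\Theta^\#.$$

If $\hat\beta=0$, all derived estimates are set to zero. This case will not arise.

**Proposition 1.** Under A1, on any compact set and for small $T$, we have $\hat c=c(x)+TE(x,T)$ with $E$ smooth. Under A1–A3, for $x\in\mathcal U$ and $|v|\le1$,

$$\hat\Pi=ZZ^\dagger+O(T),\qquad \hat A=D[Z(F+gv)]\,Z^\dagger+O(T).\tag{7}$$

*Proof.* Substituting (5) into (6) gives $\hat c_w-c_w=T^{Q+1-|w|}(S^\dagger R)_w$, which proves the first claim. On $\mathcal U$, the matrix $Z$ has full column rank and $\mathcal X$ has full row rank. Hence $\Theta$ has rank $n$, $\Theta^\dagger=\mathcal X^\dagger Z^\dagger$, and $\mathcal X\mathcal X^\dagger=I$. Now (7) follows from (1). ∎

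The estimator thus measures the state in the coordinates $z$, together with the linearization at that state.

## VI. FEEDBACK LINEARIZATION BASED CONTROLLER

### A. Emulating the Linearizing Law

Time is divided into *frames* of duration $\Delta=2lT$. In the first half of a frame, the controller applies $\nu_1,\dots,\nu_l$ and computes (6). The estimates refer to the state at the start of the frame. The controller then chooses a scalar *correction* $v$ and applies

$$u=2(\hat u^\star+v)-\nu_j,\qquad j=1,\dots,l,\tag{8}$$

in the second half. The mean input over the frame is $\hat u^\star+v$.

Regard the corrections as a function $v(t)$ that is constant on frames. Let $\chi(t;x,v)$ solve $\dot\chi=F(\chi)+g(\chi)v(t)$ with $\chi(0)=x$.

**Lemma 4.** Suppose that $|v|\le1$ and that $\chi$ stays in a fixed compact set. Then the plant state, started at $x$, satisfies

$$|x(t)-\chi(t;x,v)|\le CTe^{Ct}$$

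as long as the right side is at most one. At frame ends with $t\le2$, the first derivatives of $x(t)$ and $\chi$ with respect to $(x,v)$ also differ by $O(T)$, where $v$ carries the supremum norm.

*Proof.* By Proposition 1, the state after one frame is a smooth function of $(x,v,T)$. At $T=0$ it equals $x$, and by (8) its $T$-derivative there is $2l(F+gv)$. It therefore equals $x+\Delta(F+gv)$ plus $T^2$ times a smooth function. The flow of $F+gv$ over one frame has the same form. The two maps and their first derivatives thus differ by $O(T^2)$. The discrete Gronwall inequality gives the claims at frame ends, first for the states and then for their derivatives. Within a frame, both trajectories move by $O(T)$. ∎

### B. Replaying a Recorded Stage

A *stage* is a run of consecutive frames. Suppose that a stage of duration $\tau$ started at an unknown state $a$ and used the correction $v_a(t)$, with time measured from its start. Its record consists of:

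- $\hat z$ and $\hat\Pi$ from its first frame;
- $\hat z^+$ and $\hat F^+$ from the first half of the frame that follows it;
- the piecewise constant functions $v_a(t)$, $\hat G(t)$ and $\hat A(t)$, the last evaluated at $v=v_a(t)$.

From the record, the controller computes

$$\dot{\hat\Phi}=\hat A\hat\Phi,\quad\hat\Phi(0)=I,\qquad \hat b=\hat\Phi^{-1}\hat G,\qquad \hat W=\int_0^{1/2}\hat b\,\hat b^\top dt .$$

A *replay* with vector offset $\zeta$ and time shift $\sigma$ is a new stage of duration $\tau+\sigma$, rounded up to whole frames. Let $\hat z_{\rm now}$ be the estimate of $z$ from its first frame. Its frame starting at time $t$ uses

$$v=\begin{cases}-\hat b(t)^\top\hat W^\#(\hat z_{\rm now}-\hat z-\zeta),&t<1/2,\\0,&t\ge1/2.\end{cases}\tag{9}$$

The purpose of (9) is to join the ideal trajectory through the point

$$a'=a+Z(a)^\dagger\zeta .$$

The controller predicts the two ends of that trajectory by

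$$\begin{aligned}P^-(\zeta)&=\hat z+\hat\Pi\zeta,\\ P^+(\zeta,\sigma)&=\hat z^++\hat\Phi(\tau)\Big(\hat\Pi\zeta-\int_0^\tau\hat b\,v_a\,dt\Big)+\sigma\hat F^+ .\end{aligned}$$

**Lemma 5.** There is $\bar s>0$ such that the following holds for $T\le s\le\bar s$. Let $a\in\mathcal N$ and $\tau\in[3/4,3/2]$, and let $\sup|v_a|$, $|\zeta|$ and $|\sigma|$ be at most $s$. Let $H(x)$ be the final state of a replay started at $x\in B(a,s)$. Then:

- (a) $P^-(\zeta)=z(a')+O(s^2+T)$ and $P^+(\zeta,\sigma)=z(\varphi_{\tau+\sigma}(a'))+O(s^2+T)$.
- (b) $H(x)=\varphi_{\tau+\sigma}(a')+O(s^2+T)$ and $DH(x)=O(s)$.
- (c) During the replay, $|v(t)|+|x(t)-\varphi_t(a')|\le C(|x-a'|+s^2+T)$.

*Proof.* For small $\bar s$, all trajectories below stay in $\mathcal U$. Write $Z_a=Z(a)$, $\Phi_0(t)=D\varphi_t(a)$ and $b_0(t)=\Phi_0(t)^{-1}g(\varphi_t(a))$. If $x-a$ and $v$ are $O(s)$, then for $t\le2$

$$\chi(t;x,v)=\varphi_t(a)+\Phi_0(t)\Big(x-a+\int_0^tb_0v\Big)+O(s^2),\tag{10}$$

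and the derivative of the remainder with respect to $(x,v)$ is $O(s)$.

Since $b_0^{(j)}(0)=\mathrm{ad}_F^jg(a)$, condition A3(a) makes $\int_0^{1/2}b_0b_0^\top dt$ positive definite. By compactness, this holds uniformly over $a\in\mathcal N$.

We first identify what the record estimates. Let $\chi_a(t)=\chi(t;a,v_a)$, let $\Phi(t)$ be its derivative with respect to the initial state, and put

$$b=\Phi^{-1}g(\chi_a),\qquad W=\int_0^{1/2}bb^\top dt.$$

Then $\Phi=\Phi_0+O(s)$ and $b=b_0+O(s)$, so $W$ is uniformly positive definite. By symmetry of second derivatives,

$$\frac{d}{dt}\big(Z(\chi_a)\Phi\big)=D[Z(F+gv_a)]\,\Phi=\big(D[Z(F+gv_a)]Z^\dagger\big)\,Z(\chi_a)\Phi .$$

Lemma 4, (7) and Gronwall's inequality now give

$$\hat\Phi Z_a=Z(\chi_a)\Phi+O(T),\qquad \hat b=Z_ab+O(T).\tag{11}$$

Hence $\hat W=Z_aWZ_a^\top+O(T)$. Since $(Z_aWZ_a^\top)^\dagger=(Z_a^\dagger)^\top W^{-1}Z_a^\dagger$, relation (1) yields

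$$\hat b^\top\hat W^\#=b^\top W^{-1}Z_a^\dagger+O(T).\tag{12}$$

The formula for $P^-$ follows from (7) and Taylor's theorem. For $P^+$, apply (10) to $(a',0)$ and to $(a,v_a)$, subtract, and shift time by $\sigma$:

$$\varphi_{\tau+\sigma}(a')-\chi_a(\tau)=\Phi(\tau)\Big(Z_a^\dagger\zeta-\int_0^\tau bv_a\Big)+\sigma F(\chi_a(\tau))+O(s^2).$$

Expanding $z$ at $\chi_a(\tau)$ and using (7) and (11) proves (a).

Next let $e(x)=\hat z_{\rm now}-\hat z-\zeta$. Proposition 1 gives

$$e=O(s),\qquad Z_a^\dagger e=x-a'+O(s^2+T),\qquad De=Z_a+O(s).$$

By (9) and (12), $|v|\le C(|Z_a^\dagger e|+T)$. This bound, Gronwall's inequality and Lemma 4 prove (c).

Finally, write (9) as $v(t)=\kappa(t)e(x)$. Freezing the gain on frames changes its integral against $b_0$ by $O(T)$. So (12) gives $\int b_0\kappa=-Z_a^\dagger+O(s)$, where the integral is over the whole replay. Its duration is $\tau'=\tau+\sigma+O(T)$. By (10) and Lemma 4,

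$$\begin{aligned}H(x)&=\varphi_{\tau'}(a)+\Phi_0(\tau')(a'-a)+O(s^2+T),\\ DH(x)&=\Phi_0(\tau')(I-Z_a^\dagger Z_a)+O(s).\end{aligned}$$

The first expression equals $\varphi_{\tau+\sigma}(a')+O(s^2+T)$, and $Z_a^\dagger Z_a=I$. This proves (b). ∎

### C. The Complete Controller

The design parameters are $N$, $T$ and a tolerance $\delta>0$. Put $s_k=2^{-k}\delta$.

1. **Search.** Run stages $0,1,2,\dots$ of duration $\Delta\lceil1/\Delta\rceil$ with $v=0$. Stop at the first $j$ for which $|\hat z_j-\hat z_i|\le\delta^2$ for some $1/\delta\le i<j$. The records of stages $i,\dots,j-1$ form the *loop of level $0$*. Relabel them by $\mathbb Z_p$, where $p=j-i$.

2. **Refine.** Given the loop of level $k$, solve the convex, coercive problem

$$V_k=\min_{\zeta,\sigma}\ \max_{i\in\mathbb Z_p}\Big(|P_i^+(\zeta_i,\sigma_i)-P_{i+1}^-(\zeta_{i+1})|+|\zeta_i|^2+\sigma_i^2\Big).\tag{13}$$

   If $\max\{V_k,T\}\le s_{k+1}^2$, replay the stages in order for two laps, using a minimizer. The records of the second lap form the loop of level $k+1$, and Step 2 is repeated. Otherwise, go to Step 3.

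3. **Hold.** Replay the stages of the current loop cyclically forever, with $\zeta_i=0$ and $\sigma_i=0$.

Each decision is made in the middle of the first frame of the next stage. The inputs in the first half of a frame are always the same, so the controller is causal.

## VII. MAIN RESULTS

**Theorem 1.** Let A1–A3 hold and let $N\ge N_0$. There are $C,\delta_0>0$ such that, if $0<\delta\le\delta_0$ and

$$T+\operatorname{dist}(x(0),\Omega)\le\exp(-C\delta^{-2n}),\tag{14}$$

then the controller of Section VI has the following properties.

- (i) The solution exists for all $t\ge0$ and satisfies
$$\operatorname{dist}(x(t),\Omega)\le C\delta,\qquad|\xi(t)-e^{A_Kt}\xi(0)|\le C\delta,\qquad|u(t)|\le C.$$
- (ii) The state converges exponentially to a periodic motion, and $\limsup_{t\to\infty}|\xi(t)|\le C\delta^2$.
- (iii) If $\Lambda$ is hyperbolic, the zero-dynamics has a periodic orbit $\Gamma$, lying within $C\delta$ of $\Omega$, such that
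$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\Gamma)\le CT .$$

*Proof.* Let $\Omega_\delta=\varphi_{1/\delta}(\Omega)\subset\Omega$. This set is forward invariant and shrinks to $\Lambda$ as $\delta\to0$. Since $A_K$ is Hurwitz, $|\xi|\le C\delta$ on it.

For a loop, let $a_i$, $\tau_i$ and $v_i$ be the initial states, durations and corrections of its stages. Define its *defect* as the larger of $\max_i\sup|v_i|$ and the distance between its final and initial states.

**Search period.** Let $\bar x\in\Omega$ be nearest to $x(0)$. By Lemma 4 and Gronwall's inequality,

$$|x(t)-\varphi_t(\bar x)|\le C\big(T+|x(0)-\bar x|\big)e^{Ct}\tag{15}$$

during the search, as long as the right side is at most one.

Cover $\Omega$ by $O(\delta^{-2n})$ sets, on each of which $z$ varies by at most $\delta^2/2$. The ideal trajectory lies in the same set at the starts of two stages with indices between $1/\delta$ and $O(\delta^{-2n})$. If the constant in (14) is large enough, both $T$ and the right side of (15) are at most $\delta^3$ through these stages. For small $\delta$, the search therefore ends by then, and (i) holds up to its end.

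The loop of level $0$ lies within $\delta^3$ of $\Omega_\delta$, and hence in $\mathcal N$. By (4), its defect is $O(\delta^2)$.

**Refinement period.** Every level $k$ that is reached satisfies $T\le s_k^2$. We prove by induction that, for a fixed constant $C_*$,

$$\text{defect}\le C_*s_k^2,\qquad \operatorname{dist}(a_i,\Omega_\delta)+|\tau_i-1|\le C_*(s_0+\dots+s_k).\tag{16}$$

This holds at level $0$ if $C_*$ is large. In the induction step, the constants $C$ do not depend on $C_*$, while $\delta_0$ may.

Assume (16) at level $k$. The last sum is at most $2\delta$. For small $\delta_0$, we thus have $a_i\in\mathcal N$, $\tau_i\in[3/4,3/2]$ and $C_*s_k^2\le s_{k+1}$.

Suppose that the test in Step 2 is passed. Then $|\zeta_i|,|\sigma_i|\le s_{k+1}$ and $T\le s_{k+1}^2$. Let $C_0$ bound $|Z^\dagger|$ on $\mathcal U$, so that $|a_i'-a_i|\le C_0s_{k+1}$. Apply Lemma 5 with $s=(C_0+1)s_{k+1}$. Part (a), the bound $V_k\le s_{k+1}^2$ and (4) give

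$$|\varphi_{\tau_i+\sigma_i}(a_i')-a_{i+1}'|\le Cs_{k+1}^2 .$$

By part (b), the replay maps therefore satisfy

$$H_i\big(B(a_i,s)\big)\subset B(a_{i+1}',Cs_{k+1}^2)\subset B(a_{i+1},s).$$

The first replay starts at the final state of the recorded loop, which lies in $B(a_0,s)$. Hence every later replay starts within $Cs_{k+1}^2$ of the corresponding $a_i'$. By part (c), it uses a correction of size at most $Cs_{k+1}^2$.

The second lap consequently has defect at most $Cs_{k+1}^2$. Its initial states and durations differ from the previous ones by at most $Cs_{k+1}$. Choosing $C_*$ larger than these constants proves (16) at level $k+1$. From now on, $C$ may depend on $C_*$.

**Steady state.** Since $s_k\to0$, Step 3 is reached at some finite level $k$. By (16), Lemma 4 and $T\le s_k^2$, the final loop satisfies

$$|\varphi_{\tau_i}(a_i)-a_{i+1}|\le Cs_k^2,\qquad i\in\mathbb Z_p.\tag{17}$$

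Apply Lemma 5 with $s=s_k$, $\zeta=0$ and $\sigma=0$. For small $\delta_0$,

$$H_i\big(B(a_i,s_k)\big)\subset B(a_{i+1},Cs_k^2)\subset B(a_{i+1},s_k),\qquad|DH_i|\le\tfrac12 .$$

Step 3 starts in $B(a_0,s_k)$, and the map of one lap is a contraction of this ball. The state thus converges exponentially to a periodic motion. By Lemma 5(c), every replay after the first satisfies

$$|x(t)-\varphi_t(a_i)|\le Cs_k^2,\tag{18}$$

with time measured from the start of the replay.

The $\xi$-component of (17) reads $|e^{A_K\tau_i}\xi(a_i)-\xi(a_{i+1})|\le Cs_k^2$. Choose a norm in which $e^{A_Kt}$ is a uniform contraction for $t\ge3/4$, and take the maximum over the cycle. This gives

$$\max_i|\xi(a_i)|\le Cs_k^2.\tag{19}$$

Together with (18), it proves (ii).

By Lemma 5(c) and (16), every replay at every level stays within $C\delta$ of $\Omega_\delta$. After the search, both $\xi(t)$ and $e^{A_Kt}\xi(0)$ are therefore $O(\delta)$. The input is bounded by (8). This completes the proof of (i).

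**Hyperbolic limit sets.** By (17) and (19), the projections of the $a_i$ onto $\{\xi=0\}$ form a closed pseudo-orbit of the zero-dynamics with jumps $O(s_k^2)$. For small $\delta_0$, Lemma 2 applies. It provides a periodic orbit $\Gamma$, with points $a_i^*$ and times $\tau_i^*$ within $Cs_k^2$ of $a_i$ and $\tau_i$.

In (13), take

$$\zeta_i=Z(a_i)(a_i^*-a_i),\qquad\sigma_i=\tau_i^*-\tau_i .$$

Then $a_i'=a_i^*$, so $\varphi_{\tau_i+\sigma_i}(a_i')=a_{i+1}'$. Lemma 5(a), with $s=Cs_k^2$, gives

$$V_k\le C(s_k^4+T).$$

The test in Step 2 failed at level $k$. Hence $s_k^2/4<C(s_k^4+T)$, and for small $\delta_0$ this forces $s_k^2\le CT$. The arcs $\varphi_t(a_i)$ are within $Cs_k^2$ of the arcs $\varphi_t(a_i^*)$ of $\Gamma$. Now (16) and (18) prove (iii). ∎

The first corollary identifies exactly the initial states from which the ideal response can be reproduced.

**Corollary 1.** Let A1 hold, and let the conditions in A3 hold on all of $\{\xi=0\}$. For an initial state $x(0)$, the following are equivalent.

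- (a) The ideal trajectory $\varphi_t(x(0))$ exists and is bounded for $t\ge0$.
- (b) There is a compact set $\mathcal B$ such that, for every $\varepsilon>0$, some input gives $x(t)\in\mathcal B$ and $|\xi(t)-e^{A_Kt}\xi(0)|\le\varepsilon$ for all $t\ge0$. The input may use the model and need not be piecewise constant.
- (c) Statement (b) holds with the input generated by the controller of Section VI, for suitable $N$ and $\delta$ and all sufficiently small $T$.

*Proof.* For (a)$\Rightarrow$(c), apply Theorem 1 with $\Omega$ the closure of the ideal trajectory. The implication (c)$\Rightarrow$(b) is immediate. Under (b), the internal trajectories are uniformly bounded and equicontinuous, because $\dot\eta=f_0(\eta,\xi)$. As $\varepsilon\to0$, a subsequence converges locally uniformly to a bounded solution of $\dot\eta=f_0(\eta,e^{A_Kt}\xi(0))$. Uniqueness of solutions gives (a). ∎

**Corollary 2.** Let A1 hold, let $\Gamma$ be a periodic orbit of the zero-dynamics on which A3 holds, and let $N\ge N_0$. For every $\varepsilon>0$ there are $\delta,T^*>0$ and a neighborhood $\mathcal D\subset\mathbb R^n$ of $\Gamma$ such that

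$$\sup_{t\ge0}\operatorname{dist}(x(t),\Gamma)\le\varepsilon\qquad\text{for all }x(0)\in\mathcal D,\ T\le T^*.$$

This holds whether $\Gamma$ is stable, neutral or unstable. If $\Gamma$ is hyperbolic, then also $\limsup_{t\to\infty}\operatorname{dist}(x(t),\Gamma)\le CT$.

*Proof.* Apply Theorem 1 with $\Omega=\Lambda=\Gamma$. A hyperbolic periodic orbit is the only complete orbit contained in a small neighborhood of itself. For small $\delta$, it is therefore the orbit in (iii). ∎

## VIII. DISCUSSION

**Emulation alone is insufficient:** Consider $\dot\eta_1=\eta_2$, $\dot\eta_2=-\eta_1+\xi$, $\dot\xi=\eta_1+u$, with $u^\star=-\eta_1-\xi$. Every ideal trajectory is bounded. Write $u^\star=Jx$, and let $A$ and $B$ be the ideal closed-loop matrix and the input vector. Sampling and holding the exact law gives the transition matrix

$$e^{TA}-\tfrac12T^2BJA+O(T^3).$$

For the eigenvalue $\mathrm i$ of $A$, right and left eigenvectors are $(1,\mathrm i,0)^\top$ and $(\mathrm i,1,(1+\mathrm i)^{-1})$. First-order perturbation gives a sampled eigenvalue of modulus $1+T^2/8+O(T^3)$. The sampled loop is thus unstable for every small $T$. The plant is controllable and observable, so Theorem 1 applies to it.

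**Effect of noise and cost of the design:** Measurement errors bounded by $T^{Q+1}$ change (6) by $O(T)$. Derivatives of the estimates were used only for the contraction in (ii). All the bounds of Theorem 1 therefore survive such noise, although convergence to an exactly periodic motion may be lost. This tolerance is small, and the probing sequence has length at least $2^{Q+1}-2$. The admissible $N$, $\delta$ and $T$ also depend on the plant. The theorem establishes what is achievable, and does not claim a design suited to noisy hardware.

**Role of the rank conditions:** The result of [1] does not use A3, so Theorem 1 does not contain it. Without stability, some condition of this kind is unavoidable. If $f_0$ does not depend on $\xi$, for instance, no input can stabilize a repelling orbit.

To check A3(b), let $\mathcal O$ be the algebra of smooth functions of finitely many $c_w$. It suffices that every coordinate belongs to $\mathcal O$. If $\beta$ is constant, $\mathcal O$ is closed under differentiation along $F$, $g$ and their brackets.

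**Size of the neighborhood:** The tolerance in (14) is exponentially small in the bound on the search time. An exponential dependence on the return time cannot be avoided without a model.

**Proposition 2.** There are $c_0,C>0$ with the following property. For every $P\ge2$ there are two plants satisfying A1, with $\rho=1$ and $n=3$. Each has a hyperbolic zero-dynamics orbit of period $P$ that satisfies A3 and lies in $\{e^{-1/2}\le|\eta|\le e^{1/2}\}$. From a common initial state within $Ce^{-P}$ of both orbits, no single deterministic causal output-feedback controller keeps both plants in

$$\{|\xi|\le c_0,\ e^{-1}\le|\eta|\le e\}.$$

*Proof.* Fix a nonzero smooth $q_0\ge0$ supported in $[-1,0]$ with $|q_0'|<1$, and let $q$ be its $P$-periodic extension. Write $\eta=e^r(\cos\omega\phi,\sin\omega\phi)$ with $\omega=2\pi/P$. For $|r|\le2$, define the plants by

$$\dot\phi=1+\xi,\qquad\dot r=r+\xi\pm q(\phi),\qquad\dot\xi=\eta_1+u,$$

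and extend them smoothly elsewhere. The orbits are

$$r=\mp\int_0^\infty e^{-t}q(\phi+t)\,dt.$$

They have multiplier $e^P$, satisfy $|r|\le1/2$, and pass within $Ce^{-P}$ of the state $\phi=r=\xi=0$.

Put $X=\partial_\phi+\partial_r$. Then $\mathrm{ad}_Fg=-X-Kg$ and $\mathrm{ad}_FX=-(1\pm q')\partial_r$, which gives A3(a). The algebra $\mathcal O$ contains $\xi$, $\eta_1$ and $L_X\eta_1=\eta_1-\omega\eta_2$, which gives A3(b).

Let $c_0=\frac13e^{-2}\int q_0<\frac12$, and suppose that one controller succeeds for both plants from $\phi=r=\xi=0$. Then $1/2\le\dot\phi\le3/2$. The two closed loops coincide until the time $t_1$ at which $\phi=P-1$. Since $r$ stays bounded,

$$r(t_1)=-\int_0^\infty e^{-t}\big(\xi(t_1+t)\pm q(\phi(t_1+t))\big)\,dt .$$

The integral of the $q$-term is at least $2c_0$, and that of the $\xi$-term has modulus at most $c_0$. So $r(t_1)\le-c_0$ for one plant and $r(t_1)\ge c_0$ for the other, a contradiction. ∎

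## IX. EXAMPLE

Consider the coupled Van der Pol plant of [1], with its damping coefficient replaced by an arbitrary $\mu\in\mathbb R$:

$$\begin{aligned}\dot\eta_1&=\eta_2,&\dot\eta_2&=-\eta_1+\mu(1-\eta_1^2)\eta_2+\xi_1,\\ \dot\xi_1&=\xi_2,&\dot\xi_2&=-\sin\xi_1+2\xi_2+\eta_1^2+2u.\end{aligned}$$

The fields $g,\mathrm{ad}_Fg,\mathrm{ad}_F^2g,\mathrm{ad}_F^3g$ are triangular in the order $\xi_2,\xi_1,\eta_2,\eta_1$, with nonzero diagonal. Hence A3(a) holds everywhere.

The field $\partial_{\eta_2}$ is a constant linear combination of the first three of these, so it preserves $\mathcal O$. This algebra contains $\xi_1$, $\xi_2$ and $\eta_1^2$. It therefore contains $\partial_{\eta_2}L_F(\eta_1^2)=2\eta_1$ and $L_F\eta_1=\eta_2$. Hence A3(b) holds everywhere as well.

**Case 1: $\mu>0$.** The limit cycle is attracting and hyperbolic. Corollary 2 gives local convergence of the whole state to within $O(T)$ of it.

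**Case 2: $\mu=0$.** The zero-dynamics is conservative, and the ideal closed loop is linear and marginally stable. Every bounded set of initial states lies in some compact forward invariant set $\Omega$. Theorem 1 gives bounded internal states and arbitrarily accurate regulation on that set.

**Case 3: $\mu<0$.** The limit cycle is repelling and hyperbolic. Corollary 2 shows that the controller locates it and holds the state within $O(T)$ of it, from a neighborhood independent of $T$.

The controller is not told which case it faces.

## X. CONCLUSIONS

For smooth plants with known relative degree, exact output samples and the rank conditions A3, data-driven feedback linearization needs no stability of the zero-dynamics. It can reproduce the ideal response with bounded state precisely when exact feedback linearization gives a bounded trajectory. The controller creates a stable periodic motion from its own data. When the limit set is hyperbolic, that motion is within $O(T)$ of a true periodic orbit of the zero-dynamics. Shorter probing sequences, better noise tolerance, plants that are only stabilizable and detectable, and gaits with impacts are not treated here.
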